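# Fair and False-Name-Proof Contribution Valuation for Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning, several data owners hold different features of the same samples and train one model together. Fan et al. proved that their vertical federated Shapley value (VerFedSV) meets Shapley's four fairness requirements without retraining. They left open how to stop a client from raising its reward by registering copies of its features under new names. We strengthen their guarantee with a fifth requirement, false-name-proofness. A limit of VerFedSV, which we call the radial federated Shapley value (RadFedSV), meets all five requirements for smooth convex losses and is computed exactly in linear time. When the optimal model is unique, copying, splitting or linearly re-encoding features changes no owner's reward. We also prove that RadFedSV is the only continuous valuation meeting the five requirements on least-squares problems with a unique optimum. With one more additivity condition, this extends to smooth convex problems. RadFedSV can charge clients, and this is unavoidable: under every nonnegative valuation that meets the first four requirements, splitting can raise a client's share from almost nothing to almost everything.

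## 1 Introduction

The features needed for a prediction task are often spread over organizations that cannot pool them. Vertical federated learning (VFL) lets these organizations, called clients, train a joint model by sending only embeddings of their features to a server. Clients expect a reward for taking part, so the server must measure what each has contributed.

The usual standard is the Shapley value (Shapley, 1953), which is determined by *symmetry*, *zero element*, *additivity* and *balance*. Applying it directly means retraining the model for every subset of clients. Fan et al. (2024) avoided this with VerFedSV, which divides the loss reduction between consecutive time stamps of a single training run. Their main theorem states that VerFedSV satisfies the four requirements.

These requirements treat the list of clients as fixed, although a client can enter under several names. Fan et al. observed that adding clients with identical features raises their total VerFedSV, and suggested screening for similar datasets as future work. A client can, however, also distribute linearly independent combinations of its features among its names.

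In this paper, we add resistance to such manipulation to the fairness guarantee, and we determine which valuations can offer it. Our contributions are the following.

- We show that RadFedSV satisfies the four requirements together with false-name-proofness (Theorem 1).
- We show that the five requirements, with the side conditions of Theorem 2, determine the valuation. We assume only that false names do not help. That they do not hurt is a consequence.
- For $M$ clients and $N$ samples, RadFedSV takes $O(MN)$ operations. If manipulation or inexact training leaves excess loss $\delta$, a coalition's reward moves by $O(\sqrt\delta)$, whatever the number of its names. This rate is sharp (Proposition 1).
- Every valuation with the four requirements and bounded shares can be captured almost entirely by one client, without duplicating any feature (Theorem 3). This applies to VerFedSV (Corollary 1).

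## 2 Related work

Ghorbani and Zou (2019) used the Shapley value for data valuation. Wang et al. (2020) computed it round by round in horizontal federated learning, and Fan et al. (2024) carried this approach over to VFL.

Agarwal et al. (2019) showed that symmetry and balance conflict with robustness to replication when two honest sellers hold the same feature, and they gave up balance. Han et al. (2020) studied which payoff rules resist replication. Lee et al. (2025) protected group values against the repartition of a fixed dataset. Burnat and Davidson (2026) showed that the exact Shapley value is not false-name-proof. They obtained guarantees by clustering submissions, which requires evidence of common ownership when data are split rather than copied. The closest positive result is due to Falconer et al. (2023), who showed that interventional Shapley values in linear regression markets resist noisy replicates. Our guarantee also covers splitting and re-encoding under general smooth convex losses, and it uses no ownership evidence. Our impossibility result covers all bounded valuations with the four requirements, and needs no shared feature.

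The formula for RadFedSV is not new. It is the Aumann–Shapley (1974) price of the loss reduction, also known as integrated gradients (Sundararajan et al., 2017). For least squares it is the importance measure of Pratt (1987), and Hentschel (2026) used such a path integral to decompose log loss. Pratt derived his measure from symmetry and invariance axioms. Billera and Heath (1982), Mirman and Tauman (1982) and Sprumont (2005) characterized Aumann–Shapley cost sharing. These characterizations postulate *equalities* when variables are transformed, merged or split. Theorem 2 starts from the *inequality* that incentives require.

Our proofs borrow two ideas. The reduction to functions of one linear form comes from the Aumann–Shapley literature. Lemma 2 is a rotation-invariant variant of Gleason's theorem for skew projections (Mushtari and Matveichuk, 1985), and we prove it directly.

## 3 Vertical federated learning

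Client $m\in[M]$ holds features $x_i^{(m)}\in\mathbb R^{d_m}$ and parameters $\theta_m\in\mathbb R^{d_m}$. It sends embeddings $h_i^{(m)}=\langle\theta_m,x_i^{(m)}\rangle$ to the server, which holds the labels $y_i$. Together they minimize

$$L(\theta)=\frac1N\sum_{i=1}^N f(h_i;y_i),\qquad h_i=\sum_{m=1}^M h_i^{(m)}.\tag{1}$$

We work with the following class, which covers the squared loss and, when a minimizer exists, the logistic loss.

**Definition 1.** A *training problem* is a convex $C^2$ function $L$ on $\mathbb R^{d_1}\times\dots\times\mathbb R^{d_M}$, with $d_m\ge0$, that has a bounded Hessian and attains its minimum. We write $\theta^*$ for its minimizer of least Euclidean norm and $U=U(L)=L(0)-L(\theta^*)$. The problem is *regular* if its minimizer is unique. It is a *least-squares problem* if $L(\theta)=\frac12\|X\theta-y\|^2$. A *valuation* $\phi$ assigns a vector $\phi(L)\in\mathbb R^M$ to each problem in a given class.

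If $f''>0$, a training problem of the form (1) is regular exactly when the feature columns are linearly independent. They may be arbitrarily strongly correlated.

For $S\subseteq[M]$, let $\theta_S$ be $\theta$ with the blocks outside $S$ set to zero. Given parameters $\theta^{(0)}=0,\dots,\theta^{(T)}$ at successive time stamps, Fan et al. (2024) use the utilities

$$U_t(S)=L(\theta^{(t-1)})-L\big(\theta^{(t-1)}+(\theta^{(t)}-\theta^{(t-1)})_S\big).\tag{2}$$

VerFedSV is the Shapley value of the game $\sum_tU_t$, and their Theorem 1 gives Shapley's four properties for this game. We omit their factor $1/T$, which does not affect shares.

## 4 Radial federated Shapley value

False names change the game, so we state the requirements in terms of the training problem. Each applies whenever the problems involved lie in the domain of $\phi$.

**Definition 2 (Fairness requirements).**

1. **Symmetry.** Renumbering the clients permutes $\phi(L)$ accordingly.
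2. **Zero element.** If $L(\theta)\ge L(\theta_{[M]\setminus\{m\}})$ for all $\theta$, then $\phi_m(L)=0$.
3. **Additivity.** For two problems with the same clients, let $(L_1\oplus L_2)(\theta,\theta')=L_1(\theta)+L_2(\theta')$, where client $m$ owns $(\theta_m,\theta'_m)$. Then $\phi(L_1\oplus L_2)=\phi(L_1)+\phi(L_2)$.
4. **Balance.** $\sum_m\phi_m(L)=U(L)$.
5. **False-name-proofness.** Let $L$ be regular, and let $A_1,\dots,A_k$ be matrices whose columns together span $\mathbb R^{d_m}$. Replace client $m$ by $k\ge1$ clients to obtain the *split*
$$L'(u_1,\dots,u_k,\theta_{-m})=L\Big(\sum_jA_ju_j,\ \theta_{-m}\Big).$$
Then the new clients receive at most $\phi_m(L)$ in total.

In a split of (1), the $j$-th name holds the features $A_j^\top x_i^{(m)}$. The choice $A_j=I$ is the replication noticed by Fan et al. Other choices rescale, partition or mix the features.

The Shapley value of the retraining game $S\mapsto L(0)-\inf_\theta L(\theta_S)$ satisfies the first four requirements. Regularity cannot simply be dropped from the fifth. Two clients with the same feature receive $U/2$ each, and one more copy gives its owner $2U/3$ (Agarwal et al., 2019).

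Replication affects VerFedSV by changing the training trajectory. We therefore place the time stamps on the segment from $0$ to the final model.

**Definition 3.** The RadFedSV of client $m$ is

$$s_m(L)=-\int_0^1\big\langle\theta_m^*,\nabla_mL(t\theta^*)\big\rangle\,dt.$$

We need two further properties, both for regular problems on a common parameter space. A valuation is *continuous* if $\phi(L_n)\to\phi(L)$ whenever $\nabla L_n\to\nabla L$ uniformly on bounded sets. It is *loss additive* if $\phi(L_1+L_2)=\phi(L_1)+\phi(L_2)$ whenever $L_1$ and $L_2$ have the same minimizer. This is exactly the case in which $U(L_1+L_2)=U(L_1)+U(L_2)$.

**Theorem 1 (Fairness guarantee).**

*(a) RadFedSV satisfies all five requirements, and it is continuous and loss additive. After a split of a regular problem, the new clients receive exactly $s_m(L)$ in total and all other values are unchanged. Clients that merge keep their total value.*

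*(b) Let $\theta^{(t)}=(t/T)\theta^*$ in (2). As $T\to\infty$, VerFedSV converges to $s$, and $s$ is the Shapley value of $\lim_T\sum_tU_t$. For least-squares problems, the two values agree for every $T$.*

Part (b) gives the four properties in the form used by Fan et al. The limiting game is additive, so the substance of the guarantee is part (a). The next theorem shows that no other valuation offers it, even with unlimited retraining.

**Theorem 2 (Uniqueness).**

*(a) RadFedSV is the only continuous valuation on regular least-squares problems that satisfies the five requirements.*

*(b) RadFedSV is the only continuous, loss-additive valuation on regular training problems that satisfies the five requirements.*

All proofs are in Appendix A.

## 5 Computation of RadFedSV under synchronous and asynchronous settings

For the objective (1), Definition 3 becomes

$$s_m=\frac1N\sum_{i=1}^Nh_i^{(m)}q(h_i;y_i),\qquad q(u;y)=-\int_0^1f'(tu;y)\,dt=\frac{f(0;y)-f(u;y)}{u},\tag{3}$$

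where $q(0;y)=-f'(0;y)$. Each client uploads its $N$ final embeddings once, and the server evaluates (3) in $O(MN)$ operations. By comparison, the Monte Carlo estimate of VerFedSV in Fan et al. takes $O(TNM^2\log M)$ operations, and also needs matrix completion in the synchronous setting.

Formula (3) can be evaluated, and is balanced, for any final embeddings. We use this to treat inexact training, nonlinear models and deviations from the protocol.

Let $\mathbb E$ refer to either the empirical or the population distribution of $(x,y)$, together with any private randomness of the clients. Let $\|\cdot\|$ be the $L^2$ norm and $F(h)=\mathbb Ef(h;y)$. Assume that $f(\cdot;y)$ is $C^2$ with $0\le f''\le\beta$, that $f(0;y)\in L^1$, and that $f'(0;y)\in L^2$.

Client $m$ chooses its embedding from a linear space $V_m\subseteq L^2$ of functions of $x^{(m)}$. For a coalition $C$, let $V_C$ and $V_{-C}$ be the sums of these spaces inside and outside $C$. In place of regularity, assume that for some $\sigma\in(0,1]$,

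$$\|a+b\|\ge\sigma\|a\|\qquad\text{for all }a\in V_C,\ b\in V_{-C}.\tag{4}$$

**Proposition 1 (Robustness guarantee).** *Let $h=h_C+h_{-C}$ minimize $F$ over $V_C+V_{-C}$, and put $U=F(0)-F(h)$. Suppose that training ends at $g=g_C+g_{-C}$. Here $g_{-C}\in V_{-C}$, and the sum $g_C\in L^2$ of the embeddings of all the coalition's names satisfies $\mathbb E[g_C\mid x,y]\in V_C$. Put $\delta=F(g)-F(h)$. If $f''\ge\mu>0$ on an interval containing $0$ and the values of $g$ and $h$, then*

$$\big|\mathbb E[g_C\,q(g;y)]-\mathbb E[h_C\,q(h;y)]\big|\le\frac{\beta}{\mu\sigma}\big(2\sqrt{\delta U}+\delta\big).$$

The number of names, their learning rates and their communication frequencies do not appear, so the bound holds in both settings. The condition on $g_C$ allows independent mean-zero noise. If $C=\{m\}$ and $V_m$ consists of all centered $L^2$ functions of $x^{(m)}$, it allows any centered $L^2$ function of $x^{(m)}$ and independent randomness.

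**Sharpness.** Take the least-squares problem with columns $(c,\sigma)^\top$ for client 1 and $(1,0)^\top$ for client 2, and label $(1,-b)^\top$, where $c=\sqrt{1-\sigma^2}$ and $0<b<c/\sigma$. Then $U=(1+b^2)/2$ and

$$s_1=-\frac{b(c-\sigma b)}{2\sigma}.$$

If client 1 sends zeros and client 2 trains to optimality, then $\delta=b^2/2$ and client 1 receives $0$. Its gain is $(1-o(1))\sqrt{\delta U}/\sigma$ as $b,\sigma\to0$. The bound is thus attained up to a factor $2+o(1)$.

## 6 Manipulation of bounded valuations

The example shows that RadFedSV can be negative and large compared with $U$. One might hope to avoid this by tolerating a small gain from false names. The next theorem shows that no nontrivial guarantee would remain.

**Theorem 3 (Bounded valuations can be captured).** *Let $\phi$ satisfy the first four requirements on the class of regular least-squares problems with operator norm $\|X\|\le1$. Suppose that $\sum_m|\phi_m(L)|\le K\,U(L)$ throughout this class, for some constant $K$. Then for every $\gamma>0$, the class contains a problem $L$ with $U>0$ and a split of client 1 such that*

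$$\phi_1(L)\le\gamma U,\qquad\text{while the new clients receive at least }(1-\gamma)U.$$

The split is itself regular, so none of its features is a copy, or even a linear combination, of the others.

**Corollary 1.** *Theorem 3 applies to every nonnegative valuation with the first four requirements, including the retraining Shapley value. It also applies to VerFedSV for full-batch gradient descent started at $0$ and run to convergence, with a fixed step $\eta\in(0,1]$ and one time stamp per iteration.*

## 7 Conclusion and insights

The fairness guarantee for VFL extends to false-name-proofness at a lower computational cost, and under the conditions of Theorem 2 it does so in only one way.

The result has three limits. Honest clients must not share a feature direction. Rewards can be negative. A client can also gain by withholding useful information, within the bound of Proposition 1. The example after Definition 2, Theorem 3, and Theorem 2 with the sharpness example show, respectively, that these limits cannot simply be removed while the other hypotheses are kept.

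Our results are theoretical, and we have not measured how often negative values arise in real data. It would also be useful to learn what nonnegative valuations can achieve when additivity is relaxed.

## A Proofs of Theoretical Results

Throughout, a *projection* is a matrix with $P^2=P$, not necessarily symmetric. A *resolution* is a tuple of at least two projections with $\sum_mP_m=I$ and $P_mP_l=0$ for $m\ne l$.

### A.1 Proof of Theorem 1: Fairness guarantee

**(a)** Symmetry is immediate, and balance is the fundamental theorem of calculus for $t\mapsto L(t\theta^*)$. If $m$ is a zero element, then $\theta^*_{[M]\setminus\{m\}}$ is also a minimizer. Minimality of the norm gives $\theta_m^*=0$, so $s_m=0$. The least-norm minimizer of $L_1\oplus L_2$ is the pair of least-norm minimizers, which gives additivity. Loss additivity holds because the integral is linear in $L$ for fixed $\theta^*$.

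For continuity, note that $L_n-L_n(0)\to L-L(0)$ uniformly on bounded sets. On any sphere centered at $\theta^*$, we therefore have $L_n>L_n(\theta^*)$ for large $n$. By convexity, the minimizer of $L_n$ lies inside that sphere. Hence the minimizers converge, and so do the integrals.

Now let $L'$ be a split of a regular $L$. The map $u\mapsto\sum_jA_ju_j$ is onto, so every minimizer of $L'$ has $\sum_jA_ju_j^*=\theta_m^*$ and remaining blocks $\theta_{-m}^*$. The other clients' values are therefore unchanged. By the chain rule, the new clients receive

$$-\int_0^1\sum_j\big\langle u_j^*,A_j^\top\nabla_mL(t\theta^*)\big\rangle\,dt=s_m(L).$$

Merging changes neither $L$ nor $\theta^*$, and it adds the corresponding integrals.

**(b)** Since the Hessian is bounded, we have, uniformly in $t$,

$$U_t(S)=-\tfrac1T\big\langle\theta_S^*,\nabla L(\tfrac{t-1}T\theta^*)\big\rangle+O(T^{-2}).$$

Thus $\sum_tU_t(S)\to\sum_{m\in S}s_m$. The limit has Shapley value $s$, and the Shapley value is continuous in the game.

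Let $L$ be quadratic and $\Delta=\theta^{(t)}-\theta^{(t-1)}$. The marginal contribution of $m$ to $S$ in $U_t$ is

$$-\big\langle\Delta_m,\nabla_mL(\theta^{(t-1)}+\Delta_S+\tfrac12\Delta_{\{m\}})\big\rangle.$$

This is affine in the indicator of $S$, and each other client precedes $m$ in a random order with probability $1/2$. Therefore

$$\mathrm{Sh}_m(U_t)=-\big\langle\Delta_m,\nabla_mL(\theta^{(t-1)}+\tfrac12\Delta)\big\rangle.\tag{5}$$

For radial time stamps, the sum of (5) over $t$ is the midpoint rule for Definition 3. It is exact because the integrand is affine. ∎

### A.2 Proof of Theorem 2: Uniqueness

Let $\phi$ satisfy the hypotheses of either part. The case $M=1$ follows from balance, so let $M\ge2$.

We may assume that the total dimension $d$ is at least $3$ and that the minimizer $w$ is nonzero. Indeed, use $\oplus$ to add a problem $\frac12\|u-v\|^2$ with $0\ne v\in\mathbb R^3$, all of whose parameters belong to client 1. By zero element and balance, both $\phi$ and $s$ give its utility to client 1. By additivity, $\phi-s$ is unchanged. The same argument, with a problem that has no parameters, shows that additive constants do not matter.

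Regard $L$ as a function on $\mathbb R^d$. An invertible matrix $B=[B_1,\dots,B_M]$ defines an $M$-client problem $L\circ B$. It also defines a resolution, in which $P_m$ projects onto the range of $B_m$ along the ranges of the other blocks. By the chain rule,

$$s_m(L\circ B)=\rho_L(P_m),\qquad\text{where }\ \rho_L(P):=-\int_0^1\langle Pw,\nabla L(tw)\rangle\,dt.$$

For a projection $P$, let $\psi_L(P)=\phi_1(L\circ[B_1,B_2])$, where the columns of $B_1$ and $B_2$ are bases of the range and kernel of $P$.

**Lemma 1.** *The number $\psi_L(P)$ does not depend on the bases. Moreover, $\phi_m(L\circ B)\ge\psi_L(P_m)$, and every resolution satisfies*

$$\sum_m\psi_L(P_m)\le U(L).\tag{6}$$

*Proof.* Changing one client's basis is a split with $k=1$, and so is changing it back. That client's value is thus unchanged, and with two clients so is the other's, by balance.

Up to renumbering, $L\circ B$ arises from the two-client problem for $P_m$ by splitting the second client. Hence $\sum_{l\ne m}\phi_l(L\circ B)\le U-\psi_L(P_m)$. Balance gives both inequalities. ∎

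It now suffices to prove $\psi_L=\rho_L$. Lemma 1 then gives $\phi_m\ge s_m$ for every $m$, and balance forces equality.

**Lemma 2.** *Let $d\ge3$ and $0\ne w\in\mathbb R^d$. Let $\psi$ be a real function on $d\times d$ projections such that*

- *$\psi(P+P')=\psi(P)+\psi(P')$ whenever $PP'=P'P=0$, and*
- *$\psi(OPO^\top)=\psi(P)$ for every orthogonal $O$ with $Ow=w$.*

*Then $\psi(P)=\kappa\operatorname{rank}P+A(w^\top Pw)$ for a constant $\kappa$ and an additive function $A:\mathbb R\to\mathbb R$.*

*Proof.* Normalize $\|w\|=1$. Every projection is a sum of mutually annihilating projections of rank one, so it suffices to treat $x\xi^\top$ with $\xi^\top x=1$. Write $\psi(x,\xi)=\psi(x\xi^\top)$.

Fix $\xi\neq0$, put $H=\{x:\xi^\top x=1\}$, and take $0\ne v\perp\xi$. If $x\in H$, $\eta^\top v=1$ and $\eta^\top x=0$, then

$$x\xi^\top+v\eta^\top=(x+v)\xi^\top+v(\eta-\xi)^\top.$$

Each side is a sum of two mutually annihilating projections, so

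$$\psi(x+v,\xi)-\psi(x,\xi)=\psi(v,\eta)-\psi(v,\eta-\xi).$$

If $x,x'\in H$ and $x'-x\notin\mathbb Rv$, then $x,x',v$ are linearly independent, and one $\eta$ serves for both $x$ and $x'$. If $x'-x\in\mathbb Rv$, compare both with a point of $H$ outside $x+\mathbb Rv$, which exists since $d\ge3$. Thus $D(v)=\psi(x+v,\xi)-\psi(x,\xi)$ does not depend on $x\in H$. Consequently $D$ is additive on $\xi^\perp$.

If also $v\perp w$, the reflection in $v^\perp$ fixes $w$ and $\xi$. Then $D(v)=D(-v)=-D(v)$, so $D(v)=0$. Hence $\psi(x,\xi)$ is unchanged when $x$ varies with $\xi$ and $w^\top x$ fixed. The function $P\mapsto\psi(P^\top)$ satisfies the same hypotheses, so the same holds with $x$ and $\xi$ exchanged.

Fix $a,b\in\mathbb R$. The pairs with $w^\top x=a$ and $w^\top\xi=b$ have the form $x=aw+x_0$, $\xi=bw+\xi_0$, where $x_0,\xi_0\in w^\perp$ and $\xi_0^\top x_0=1-ab$. We connect any two such pairs by moves

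$$(x_0,\xi_0)\to(z,\xi_0)\to(z,\xi_0')\to(x_0',\xi_0').$$

If $ab=1$, take $z=0$. If $ab\ne1$ and $\xi_0,\xi_0'$ are independent, solve $\xi_0^\top z=\xi_0'^\top z=1-ab$ in $w^\perp$. Otherwise $\xi_0,\xi_0'$ are nonzero and parallel, and we pass through a third pair whose second vector is not parallel to them. This is possible since $\dim w^\perp\ge2$. Therefore $\psi(x,\xi)=\Psi(w^\top x,w^\top\xi)$ for a function $\Psi$ on $\mathbb R^2$. Rescaling $x$ and $\xi$ gives $\Psi(\lambda a,b/\lambda)=\Psi(a,b)$ for $\lambda\ne0$.

Given $b$, choose $\xi\notin\mathbb Rw$ with $w^\top\xi=b$. Then $w^\top x$ and $w^\top v$ take all real values for $x\in H$ and $v\perp\xi$. Since $D(v)$ does not depend on $x$, the function $A_b(a)=\Psi(a,b)-\Psi(0,b)$ is additive. Rescaling gives $A_0(2a)=A_0(a)$, so $A_0=0$ and $\Psi(a,0)=\Psi(0,0)=:\kappa$. By transposition, $\Psi(0,b)=\kappa$. For $b\ne0$ we obtain

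$$\Psi(a,b)=\Psi(ab,1)=\kappa+A_1(ab),$$

and the outer equality also holds for $b=0$. ∎

**Proof of part (a).** Up to a constant, every regular least-squares problem is $Q_w\circ B$, where $Q_w(\theta)=\frac12\|\theta-w\|^2$ and $B$ is invertible. Write $\psi_w=\psi_{Q_w}$.

We first turn (6) into an equality by averaging over labels. Let $w$ be uniform on the sphere of radius $R>0$. We claim that every projection satisfies

$$\mathbb E\,\psi_w(P)=\frac{R^2}{2d}\operatorname{rank}P.\tag{7}$$

By the singular value decomposition, the range and kernel of $P$ have orthonormal bases $(a_i)$ and $(b_j)$ with $a_i\perp b_j$ for $i\ne j$. Thus $\mathbb R^d$ is the orthogonal sum of the planes $\operatorname{span}(a_i,b_i)$ and the lines spanned by the unmatched basis vectors. In these bases, the two-client problem is the $\oplus$-sum of one problem for each such subspace $E$. That problem has utility $\frac12\|w_E\|^2$, where $w_E$ is the component of $w$ in $E$. Its mean utility is $R^2\dim(E)/(2d)$.

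On a line, the owner receives the whole utility, by zero element and balance. On a plane, the reflection in $(a_i-b_i)^\perp$ exchanges $a_i$ and $b_i$ and preserves the law of $w$. By symmetry, the two clients then have equal mean values. So each $a_i$ earns client 1 the mean value $R^2/(2d)$, and additivity gives (7).

For a fixed resolution, the function $w\mapsto R^2/2-\sum_m\psi_w(P_m)$ is continuous on the sphere. It is nonnegative by (6), and it has mean zero by (7), since the ranks sum to $d$. Hence it vanishes identically.

Now fix $w\ne0$ and let $PP'=P'P=0$. Comparing the resolutions $(P,P',I-P-P')$ and $(P+P',I-P-P')$ gives $\psi_w(P+P')=\psi_w(P)+\psi_w(P')$. Also, $Q_w\circ O=Q_w$ for every orthogonal $O$ fixing $w$. Thus Lemma 2 applies to $\psi_w$.

For an orthogonal projection, the decomposition above can be taken to consist of lines, so $\psi_w(P)=\frac12w^\top Pw$. Those of rank one give $\kappa+A(t)=t/2$ on $[0,\|w\|^2]$. Hence $\kappa=0$ and, by additivity, $A(t)=t/2$ on $\mathbb R$. We conclude that $\psi_w(P)=\frac12w^\top Pw=\rho_{Q_w}(P)$ for every projection. ∎

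**Proof of part (b).** Fix $w\ne0$. Let $\mathcal X$ be the vector space of $C^2$ functions $g$ on $\mathbb R^d$ with bounded Hessian and $\nabla g(w)=0$. Let $\mathcal C\subset\mathcal X$ consist of the convex functions with unique minimizer $w$. For $g\in\mathcal X$ and large $c$, we have $g+cQ_w\in\mathcal C$, so $\mathcal X=\mathcal C-\mathcal C$.

By loss additivity, $e_L=\psi_L-\rho_L$ is additive in $L\in\mathcal C$. It therefore extends to an additive map on $\mathcal X$ by $e_{L_1-L_2}=e_{L_1}-e_{L_2}$. Part (a) gives $e_{cQ_w}=0$, so $e_g=e_{g+cQ_w}$. We must show that $e_g=0$. We use three facts.

1. By (6), $\sum_me_g(P_m)\le0$ for every resolution and every $g\in\mathcal X$. Applying this to $-g$ gives equality. As in part (a), $e_g$ is then additive on mutually annihilating projections. Also $e_g(I)=0$, by zero element and balance.
2. If $G$ is invertible and $Gw=w$, then $e_{g\circ G}(G^{-1}PG)=e_g(P)$. On $\mathcal C$ this follows from $(L\circ G)\circ(G^{-1}B)=L\circ B$, and it passes to differences.
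3. If $g_n\in\mathcal X$ have uniformly bounded Hessians and $\nabla g_n\to\nabla g$ uniformly on bounded sets, then $e_{g_n}(P)\to e_g(P)$. To see this, add one large multiple of $Q_w$ to all of them and use continuity.

First let $g(\theta)=r(a^\top\theta)\in\mathcal X$ be a ridge function with $a^\top w\ne0$. By fact 2, with $G$ mapping $w^\perp$ onto $a^\perp$, we may assume that $a=w$. Facts 1 and 2 and Lemma 2 then give

$$e_g(P)=\kappa\operatorname{rank}P+A(w^\top Pw).$$

If $P$ is the orthogonal projection onto a line in $w^\perp$, then client 1 is a zero element for $g+cQ_w$, and $Pw=0$. Hence $\kappa=0$. Rotating this line towards $w$ and using continuity shows that $A$ is continuous on $[0,\|w\|^2]$. An additive function with this property is linear. Now $e_g(I)=0$ gives $A=0$.

If $a\ne0$ and $a^\top w=0$, put $a_n=a+w/n$ and apply fact 3 to $r(a_n^\top\theta)-r'(a_n^\top w)\,a_n^\top\theta$. Constants are also covered by fact 3. Thus $e_g=0$ for every finite sum of ridge functions in $\mathcal X$.

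Finally, take any $g\in\mathcal X$, with $g(w)=0$ without loss of generality. Let $\chi$ be smooth, equal to $1$ on the unit ball and supported in the ball of radius $2$. Since $|g(\theta)|=O(\|\theta-w\|^2)$ and $\|\nabla g(\theta)\|=O(\|\theta-w\|)$, the functions $\chi((\theta-w)/n)\,g(\theta)$ have Hessians bounded uniformly in $n$.

Extend the $n$-th function periodically, with period $6n$ in each coordinate. Its product Fejér means are averages of its translates, so they obey the same Hessian bound, and their gradients converge uniformly. Choose a mean $p_n$ with $\|\nabla p_n-\nabla g\|\le1/n$ on the ball of radius $n$ about $w$.

The trigonometric polynomial $p_n$ is a finite sum of ridge functions. Subtracting from each term its linear part at $w$ shows that $p_n(\theta)-\langle\nabla p_n(w),\theta\rangle$ is a finite sum of ridge functions in $\mathcal X$. Since $\nabla p_n(w)\to0$, fact 3 gives $e_g=0$. ∎

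### A.3 Proof of Proposition 1: Robustness guarantee

Put $r=f'(h;y)$, $\bar g_C=\mathbb E[g_C\mid x,y]$, $\nu=g_C-\bar g_C$ and $\epsilon=\|g-h\|$. By optimality, $r$ is orthogonal to $V_C+V_{-C}$. The variable $\nu$ is orthogonal to every $L^2$ function of $(x,y)$. Hence $r$ is orthogonal to $h$, to $g-h$ and to $g_C-h_C$. Strong convexity then gives

$$\delta\ge\tfrac\mu2\epsilon^2,\qquad U\ge\tfrac\mu2\|h\|^2.\tag{8}$$

By (4), $\|h_C\|\le\|h\|/\sigma$ and

$$\epsilon^2=\|(\bar g_C-h_C)+(g_{-C}-h_{-C})\|^2+\|\nu\|^2\ge\sigma^2\|g_C-h_C\|^2.$$

The integral in (3) gives $|q(g;y)-q(h;y)|\le\frac\beta2|g-h|$ and $|q(h;y)+r|\le\frac\beta2|h|$. The difference to be bounded equals

$$\mathbb E\big[(g_C-h_C)(q(g;y)+r)\big]+\mathbb E\big[h_C(q(g;y)-q(h;y))\big].$$

By the Cauchy–Schwarz inequality, its absolute value is at most

$$\frac\epsilon\sigma\cdot\frac\beta2(\epsilon+\|h\|)+\frac{\|h\|}\sigma\cdot\frac\beta2\epsilon=\frac\beta\sigma\Big(\epsilon\|h\|+\frac{\epsilon^2}2\Big).$$

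Substituting (8) completes the proof. ∎

### A.4 Proof of Theorem 3: Bounded valuations can be captured

We build one problem with $k$ groups of clients. Each group can be viewed as the honest clients, with all remaining clients the names of one attacker. Since some group must be paid little, one of these $k$ attacks succeeds.

Choose $M\ge3$, $\tau\in(0,1]$ and $k\ge2$ with $1/M+\tau^2\le\gamma$ and $K/k\le\gamma$. Put $\epsilon=\tau/6$.

**A symmetric configuration.** In $\mathbb R^{M+1}$, take orthonormal vectors $e,z$. Let $u_1,\dots,u_M$ be unit vectors that form a regular simplex in $\{e,z\}^\perp$, so $\sum_mu_m=0$ and $u_m^\top u_l=-1/(M-1)$ for $m\ne l$. Define

$$x_m=e+\epsilon u_m,\qquad w=e+\tau z,\qquad \bar x=e-\frac{\epsilon u_1}{M-1},\qquad \xi=\frac{M-1}M\Big(e-\frac{u_1}\epsilon\Big).$$

The $x_m$ form a basis of $z^\perp$, and $\bar x$ is the mean of $x_2,\dots,x_M$. We have $\xi^\top x_1=0$ and $\xi^\top\bar x=1$. The vectors $w,\bar x,\xi$ form a basis of $\operatorname{span}(e,z,u_1)$. Its orthogonal complement is $D=\operatorname{span}\{x_m-\bar x:m\ge2\}$, of dimension $M-2$.

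Put

$$a=\frac{\bar x^\top w}{\|w\|},\qquad b=\frac{\xi^\top w}{\|w\|},\qquad p=ab=\frac{M-1}{M(1+\tau^2)}\in(0,1).$$

Define $\alpha>0$ by $2\alpha^2=\|\bar x\|^2-a^2$. Then $2\alpha^2\ge1-1/(1+\tau^2)\ge\tau^2/2$, so

$$\|\xi\|^2-b^2\ge\frac1{4\epsilon^2}=\frac9{\tau^2}>\frac{1+p^2}{\alpha^2}.$$

We may therefore define $\omega>0$ by $\omega^2=\|\xi\|^2-b^2-(1+p^2)/\alpha^2$.

**Placing $k$ isometric copies.** Take a Euclidean space $\mathcal E$ that is the orthogonal sum of the lines through unit vectors $v,v',n_0,\dots,n_k$ and of subspaces $D_1,\dots,D_k$ of dimension $M-2$. For $j\in[k]$, set

$$\bar x_j=av+\alpha(n_j+n_0),\qquad \xi_j=bv+\frac{n_j-pn_0}\alpha+\omega v',\qquad y=\|w\|v.$$

Then $\xi_l^\top\bar x_j=ab+\delta_{jl}-p=\delta_{jl}$, and $(y,\bar x_j,\xi_j)$ has the same Gram matrix as $(w,\bar x,\xi)$. Hence there is a linear isometry $O_j:\mathbb R^{M+1}\to\mathcal E$ that sends $w,\bar x,\xi$ to $y,\bar x_j,\xi_j$ and maps $D$ onto $D_j$.

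Let $P_j=\bar x_j\xi_j^\top+\Pi_j$, where $\Pi_j$ is the orthogonal projection onto $D_j$. Then $P_jP_l=\delta_{jl}P_j$, and $O_jx_2,\dots,O_jx_M$ form a basis of the range of $P_j$. Let $Z_j$ be the orthogonal complement of $O_j(z^\perp)$ in $\mathcal E$. Both $O_jx_1$ and $Z_j$ are orthogonal to $\xi_j$ and $D_j$, so counting dimensions gives

$$\ker P_j=\mathbb R\,O_jx_1\oplus Z_j.\tag{9}$$

**The problems.** The problems $L'$ and $L_j$ below have label $y$, and their feature columns form a basis of $\mathcal E$. They are thus regular, with $U=(1+\tau^2)/2$. We multiply all columns by one sufficiently small positive constant, so that $\|X\|\le1$ in every problem.

- In $L'$, group $j\in[k]$ consists of $M-1$ clients, holding $O_jx_2,\dots,O_jx_M$ respectively. One further client holds a basis of the range of $I-\sum_jP_j$.
- In $L_j$, the clients $2,\dots,M$ are those of group $j$. Client 1 holds $O_jx_1$ and a basis of $Z_j$.

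The columns of $L'$ outside group $j$ form a basis of $\ker P_j$. By (9), $L'$ is therefore a split of client 1 in $L_j$, up to renumbering, for every $j$.

Since $y=O_je+\tau O_jz$ and $O_jz\in Z_j$, the problem $L_j$ is the $\oplus$-sum of two problems. The first has the scaled columns $x_1,\dots,x_M$ and label $e$. It has utility $1/2$ and is invariant under renumbering. The second has utility $\tau^2/2$, and all of its parameters belong to client 1. The first four requirements give

$$\phi_1(L_j)=\frac1{2M}+\frac{\tau^2}2\le\gamma U.$$

In $L'$, the absolute values of the payments sum to at most $KU$. Some group $j$ thus receives at most $KU/k\le\gamma U$. By balance, the clients outside it receive at least $(1-\gamma)U$. Take $L=L_j$. ∎

### A.5 Proof of Corollary 1: Manipulation of VerFedSV

A nonnegative balanced valuation has $K=1$. The retraining Shapley value is nonnegative because its game is monotone.

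For VerFedSV, let $g=\nabla L(\theta^{(t-1)})$ and $g'=(I-\frac\eta2X^\top X)g$. By (5), client $m$ receives $\eta\langle g_m,g_m'\rangle$ in iteration $t$. Since $0\preceq\eta X^\top X\preceq I$,

$$\sum_m\big|\eta\langle g_m,g_m'\rangle\big|\le\eta\|g\|\|g'\|\le\eta\|g\|^2\le2\eta\langle g,g'\rangle=2\big(L(\theta^{(t-1)})-L(\theta^{(t)})\big).$$

Gradient descent converges to the minimizer. Summing over $t$ therefore gives absolute convergence, balance and $K=2$.

Symmetry is clear. Additivity holds because both the iteration and (5) separate over $L_1\oplus L_2$. If $m$ is a zero element, then $\nabla_mL$ vanishes wherever $\theta_m=0$. Hence $\theta_m$ stays at $0$, and client $m$ receives $0$. ∎
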